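# Optimality Conditions for Nonsmooth Generalized Semi-Infinite Programs without Compactness or Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

We study finite-dimensional generalized semi-infinite programs under the sole assumption that the data are locally Lipschitz. Every local minimizer is shown to satisfy an approximate Karush–Kuhn–Tucker condition with at most $n$ indices, where $n$ is the number of decision variables. Its limit is an exact Fritz John rule in which some terms may come from infinity. These terms are explicit for polynomial constraints, and they disappear under the usual compactness assumptions. The lower level stationarity error at an index $y$ can be weighted by a positive continuous function $\omega(\|y\|)$, for all such programs, if and only if $\int_0^\infty dr/\omega(r)=\infty$. The resulting stationarity notion admits only finitely many objective values, for all such programs with semialgebraic data, if and only if $\omega$ grows at least linearly.

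## 1. Introduction

A generalized semi-infinite program (GSIP) reads

$$\min\ f(x)\quad\text{s.t.}\quad x\in M:=\{x\in\mathbb R^n\mid g(x,y)\le 0\ \text{ for all } y\in Y(x)\},\tag{1}$$

with $Y(x):=\{y\in\mathbb R^m\mid v_i(x,y)\le0,\ i=1,\dots,l\}$. Its lower level problem is to maximize $g(x,\cdot)$ over $Y(x)$. We write $\phi(x)$ for the value of that problem and $Y_0(x)$ for its solution set.

For $C^1$ data and a compact-valued upper semicontinuous mapping $Y$, Jongen et al. [1] proved a Fritz John rule. With $L=\alpha g-\langle\beta,v\rangle$, a local minimizer $\bar x$ admits indices $y_j\in Y_0(\bar x)$ and nonnegative multipliers, not all zero, such that

$$\lambda_0\nabla f(\bar x)+\sum_j\nabla_xL(\bar x,y_j,\alpha_j,\beta_j)=0,\qquad \nabla_yL(\bar x,y_j,\alpha_j,\beta_j)=0.\tag{2}$$

Refinements are due to Stein [2] and to Ye and Wu [3]. Kanzi and Nobakhtian [4] treated locally Lipschitz data by means of limiting subgradients and a constraint qualification. The main theorem of Chen and Chen [5, Theorem 8] gives, for Lipschitz data and nonnegative multipliers,

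$$0\in(\lambda_0\partial f(\bar x),0)+\sum_{j=1}^k\lambda_j\Big[\partial^+g(\bar x,y_j)-\sum_{i=1}^l\beta_{ji}\partial v_i(\bar x,y_j)\Big],\qquad\sum_{j=0}^k\lambda_j=1.\tag{3}$$

It assumes that $Y$ is Lipschitz-like and that $Y_0$ is $\phi$-inner semicompact, and its proof rests on the Lipschitz continuity of $\phi$ (see Remark 9).

The compactness assumptions cannot just be deleted. The problem

$$\min\ -x\quad\text{s.t.}\quad x(y^2-1)-y-1\le0\ \text{ for all } y\ge0\tag{4}$$

has $M=[-1,0]$, $\bar x=0$, and $Y_0(0)=\{0\}$. Both (2) and (3) fail, since $f'(0)=\nabla_xg(0,0)=-1$. In the opposite direction, a degenerate lower level can make (2) true for every objective function (Example 11).

In finite programming, degeneracy can be handled by sequential conditions, such as the complementary approximate KKT condition of Andreani et al. [6]. For a fixed noncompact index set, Mordukhovich and Nghia [7] and Pérez-Aros [8] obtained fuzzy and limiting subgradient formulas for suprema. These results concern lower semicontinuous constraints. In GSIP, however, $\phi$ need not be lower semicontinuous and $M$ need not be closed [1]. In the optimality conditions at infinity of [9, 10], it is the decision variable that escapes, and not the index.

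In this paper we keep only the local Lipschitz continuity of the data. The main result, Theorem 6, is an approximate KKT rule in which the objective functions of both levels have multiplier one. Its limit, Theorem 7, is an exact Fritz John rule. It yields (2) and (3) for problem (1) under their respective hypotheses, and it takes an explicit form for polynomial constraints (Corollary 10). Theorem 12 determines the weights with which lower level stationarity can be required at infinity. Among the weights $(1+\|y\|)^\theta$, only $\theta=1$ gives a stationarity notion that is always necessary and always has finitely many stationary values for semialgebraic data.

Several ingredients are borrowed. Lower level constraints were penalized in [11], finite subfamilies of constraints are used in [8], and sign conditions at nearby points appear in [12]. Our moving penalty is modeled on comparison proofs for Hamilton–Jacobi equations [13], and our auxiliary program on multidirectional mean value inequalities [14]. The linear weight is Cerami's [15], and the divergent integral occurs in Zhong's variational principle [16]. The finiteness proof is in the spirit of Kurdyka et al. [17]. Homogenization of unbounded index sets was used in [18].

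## 2. Preliminaries

Throughout, $f$, $g$, and $v=(v_1,\dots,v_l)$ are locally Lipschitz. Norms are Euclidean unless marked otherwise, and $v^+$ is the componentwise positive part of $v$. As in [19, 20], $\widehat\partial$ and $\partial$ denote the regular and limiting subdifferentials, $\partial^+F:=-\partial(-F)$, and $N_\Gamma$ is the limiting normal cone to $\Gamma$. For $\alpha\ge0$ and $\beta\in\mathbb R^l_+$, put

$$DL(x,y,\alpha,\beta):=\alpha\,\partial^+g(x,y)-\sum_{i=1}^l\beta_i\,\partial v_i(x,y)\ \subset\ \mathbb R^n\times\mathbb R^m .$$

An index $y\in Y(x)$ is *active* at $x$ if $g(x,y)=0$, and *violated* at $x$ if $g(x,y)>0$. Let

$$W:=\{(x,y)\mid v(x,y)\le0,\ g(x,y)>0\}.$$

Thus $x\notin M$ if and only if $(x,y)\in W$ for some $y$.

**Definition 1.** Problem (1) has *bounded violations* at $\bar x$ if there is $R>0$ such that every infeasible point near $\bar x$ has at least one violated index of norm at most $R$.

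This property holds if $Y$ is locally bounded. It also holds if $Y_0$ is inner semicompact at $\bar x$, that is, if every sequence $x^k\to\bar x$ admits $y^k\in Y_0(x^k)$ with a convergent subsequence. Indeed, every element of $Y_0(x)$ is violated when $x\notin M$.

**Definition 2.** A *weight* is a continuous function $\omega:[0,\infty)\to(0,\infty)$. It is an *Osgood weight* if

$$H(r):=\int_0^r\frac{ds}{\omega(s)}\longrightarrow\infty\quad\text{as } r\to\infty.$$

For any weight, define the residual

$$E(x,y,\beta,w):=|g(x,y)|+\sum_{i=1}^l\beta_i|v_i(x,y)|+\omega(\|y\|)\,\|w\|.$$

(i) The cone $K_\omega(\bar x)$ consists of all limits of sums $\sum_{j=1}^n\lambda_j^ku_j^k$, where $x^k\to\bar x$, $y_j^k\in\mathbb R^m$, $\lambda_j^k\ge0$, $\beta_j^k\in\mathbb R^l_+$, and

$$(u_j^k,w_j^k)\in DL(x^k,y_j^k,1,\beta_j^k),\qquad\sum_j\lambda_j^kE(x^k,y_j^k,\beta_j^k,w_j^k)\to0.\tag{5}$$

(ii) The cone $K_\omega^\infty(\bar x)\subset K_\omega(\bar x)$ consists of such limits with a single term $\lambda^ku^k$ for which, in addition, $\|y^k\|\to\infty$, $g(x^k,y^k)>0$, and $v^+(x^k,y^k)\to0$.

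(iii) A point $\bar x\in M$ is *$\omega$-stationary* if $0\in\partial f(\bar x)+K_\omega(\bar x)$.

**Proposition 3** (calculus; see [19, 20]). *Let all functions below be locally Lipschitz.*

(i) *The mapping $\partial F$ has nonempty values and closed graph, and it is locally bounded. Moreover, $\operatorname{co}\partial F=-\operatorname{co}\partial(-F)$.*

(ii) *One has $\partial(F_1+F_2)\subset\partial F_1+\partial F_2$ and $\partial\big((F^+)^2\big)\subset2F^+\partial F$. If $\psi>0$ is $C^1$, then $\partial(\psi F)=F\nabla\psi+\psi\,\partial F$.*

(iii) *If $z$ locally minimizes $F_0$ subject to finitely many constraints $F_i\le0$, then $0\in\sum_{i\ge0}\kappa_i\partial F_i(z)$ for some $\kappa_i\ge0$ that are not all zero and vanish for inactive constraints.*

(iv) *Let $\Gamma$ be nonempty and closed, and let $z\notin\Gamma$. Every element of $\partial\operatorname{dist}(\cdot,\Gamma)(z)$ is a unit regular normal to $\Gamma$ at a point of $\Gamma$ nearest to $z$.*

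(v) *The mapping $Y$ is Lipschitz-like at $(x,y)\in\operatorname{gph}Y$ if and only if $(u,0)\in N_{\operatorname{gph}Y}(x,y)$ implies $u=0$.*

(vi) *Suppose that at $(x,y)\in\operatorname{gph}Y$*

$$\Big[0\in\sum_i\beta_i\partial v_i(x,y),\ \ \beta\ge0,\ \ \langle\beta,v(x,y)\rangle=0\Big]\ \Longrightarrow\ \beta=0.\tag{6}$$

*Then each element of $N_{\operatorname{gph}Y}(x,y)$ lies in $\sum_i\beta_i\partial v_i(x,y)$ for some $\beta\ge0$ with $\langle\beta,v(x,y)\rangle=0$.*

The next proposition is needed only for Theorem 12, together with quantifier elimination, semialgebraic choice, and cell decomposition [21].

**Proposition 4** (semialgebraic functions). *Let $I$ be an open interval.*

(i) *If $F$ is locally Lipschitz and semialgebraic and $z$ is a $C^1$ curve on $I$, then for almost every $a\in I$ one has $(F\circ z)'(a)=\langle\zeta,z'(a)\rangle$ for all $\zeta\in\operatorname{co}\partial F(z(a))$.*

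(ii) *If $\varphi:I\times(0,1)\to\mathbb R$ is semialgebraic, then there are an open interval $J\subset I$ and $s_0,C>0$ such that $\varphi(a,s)$ is $C^1$ and satisfies $|\partial\varphi/\partial a|\le C|\varphi|$ on $J\times(0,s_0)$.*

*Proof.* Part (i) is [22, Theorem 5.8]. Part (ii) follows from the Puiseux theorem with a parameter [23], and we recall the argument.

On some rectangle $J\times(0,s_0)$, the function $\varphi$ is analytic and is a root of a square-free polynomial $P(a,s,\cdot)$. For all but finitely many $a_0\in J$, the leading coefficient and the discriminant of $P$ have no zeros off $\{s=0\}$ in a small complex bidisc about $(a_0,0)$. There the roots form a finite covering and are bounded by a power of $1/|s|$. Hence, for some positive integer $N$, the function $\varphi(a,\tau^N)$ is either zero or equal to $\tau^d\psi(a,\tau)$, with $d\in\mathbb Z$, $\psi$ holomorphic, and $\psi(\cdot,0)\not\equiv0$. In the second case, shrink the rectangle so that $\psi$ has no zero on its closure. Then $\varphi^{-1}\partial\varphi/\partial a=\psi^{-1}\partial\psi/\partial a$ is bounded. □

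## 3. Main Results

We replace $\phi$ by a family of Lipschitz functions that depend on an additional variable $t$. Define $\chi(s):=(s^+)^2/(1-s)$ for $s<1$ and $\chi(s):=+\infty$ for $s\ge1$. This function is nondecreasing, and it is $C^1$ on $(-\infty,1)$. Given an Osgood weight and $\rho,A>0$, set for $t<A$

$$\begin{aligned}\Theta(t,x,y)&:=e^{-t}g(x,y)-\rho\|v^+(x,y)\|^2-\chi\big(H(\|y\|)+t-A\big),\\ V(t,x)&:=\sup_{y\in\mathbb R^m}\Theta(t,x,y).\end{aligned}\tag{7}$$

The slope of $V$ in $t$ records the errors in complementarity and in lower level stationarity, as the next lemma shows.

**Lemma 5** (subgradients of the penalized value function). *The supremum in (7) is attained, and $V$ is locally Lipschitz on $(-\infty,A)\times\mathbb R^n$. Every element of $\partial V(t,x)$ is a convex combination of vectors*

$$e^{-t}\big(-g(x,y)-\omega(\|y\|)\|w\|,\ u\big),\tag{8}$$

*where $y$ maximizes $\Theta(t,x,\cdot)$, $(u,w)\in DL\big(x,y,1,2\rho e^tv^+(x,y)\big)$, and $w=0$ if $H(\|y\|)+t\le A$.*

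*Proof.* The function $\Theta(t,x,\cdot)$ is upper semicontinuous and finite at $0$. Since $H(r)\to\infty$, it equals $-\infty$ outside a bounded set, locally uniformly in $(t,x)$. So the supremum is attained.

Fix $(t_0,x_0)$. For $(t,x)$ near this point, comparison with $y=0$ bounds the $\chi$-term uniformly at all maximizers. Its argument there is therefore at most $1-3\eta$ for some $\eta>0$. Restrict also to $|t-t_0|<\eta$. Then all maximizers lie in the compact set

$$B=\{y\mid H(\|y\|)+t_0-A\le1-2\eta\},$$

on which the argument of $\chi$ is at most $1-\eta$. Thus $V=\max_{y\in B}\Theta(\cdot,\cdot,y)$ near $(t_0,x_0)$, a maximum of uniformly Lipschitz functions.

Let $\zeta\in\widehat\partial(-V)(t,x)$ and let $y$ be a maximizer. Since $-\Theta\ge-V$, with equality at $(t,x,y)$, we have $(\zeta,0)\in\widehat\partial(-\Theta)(t,x,y)$. Taking limits with $y\in B$, we see that every $\zeta\in\partial(-V)(t,x)$ satisfies $(\zeta,0)\in\partial(-\Theta)(t,x,y)$ for some maximizer $y$.

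The $\chi$-term vanishes near $y=0$, so it is $C^1$ in $(t,y)$ wherever it is finite. Write $-\zeta=(\zeta_t,\zeta_x)$, $\beta=2\rho e^tv^+(x,y)$, and $\chi'=\chi'(H(\|y\|)+t-A)\ge0$. Proposition 3(ii) gives

$$\zeta_t=-e^{-t}g(x,y)-\chi',\qquad\Big(\zeta_x,\ \frac{\chi'\,y}{\omega(\|y\|)\|y\|}\Big)\in e^{-t}DL(x,y,1,\beta),$$

where the fraction is read as $0$ if $y=0$. Let $(u,w)$ be $e^t$ times the last pair. Then $\omega(\|y\|)\|w\|=e^t\chi'$. Hence $-\zeta$ has the form (8), and $w=0$ when the argument of $\chi$ is nonpositive. The inclusion $\partial V\subset-\operatorname{co}\partial(-V)$ finishes the proof. □

**Theorem 6** (approximate KKT rule for GSIP). *Let $f$, $g$, and $v$ be locally Lipschitz, and let $\omega$ be an Osgood weight. Let $\bar x\in M$ and $\varepsilon,\delta\in(0,1]$ satisfy*

$$f(z)>f(\bar x)-\varepsilon\delta\quad\text{for all } z\in M \text{ with } \|z-\bar x\|\le\delta.\tag{9}$$

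*(A local minimizer satisfies (9) for every $\varepsilon$ and every small $\delta$.) Let $R>0$, and let $\mathcal O$ be any open set containing $W$.*

*Then there exist $x$ with $\|x-\bar x\|<\delta$, $\xi\in\partial f(x)$, $p\in\{0,\dots,n\}$, and, for $j=1,\dots,p$,*

$$y_j\in\mathbb R^m,\quad\lambda_j>0,\quad\rho_j\ge1/\varepsilon,\quad\beta_j=2\rho_jv^+(x,y_j),\quad(u_j,w_j)\in DL(x,y_j,1,\beta_j)$$

*such that*

$$\Big\|\xi+\sum_{j=1}^p\lambda_ju_j\Big\|+\sum_{j=1}^p\lambda_j\Big[g(x,y_j)+\omega(\|y_j\|)\|w_j\|\Big]\le\varepsilon\tag{10}$$

*and the following hold.*

(i) *$(x,y_j)\in\mathcal O$ and $0\le\sum_i\beta_{ji}|v_i(x,y_j)|<2g(x,y_j)$.*

(ii) *The index $y_j$ maximizes $g(x,\cdot)-\rho_j\|v^+(x,\cdot)\|^2$ over the ball $\|y\|\le\max\{R,\|y_j\|\}$. If $\|y_j\|\le R$, then $w_j=0$.*

(iii) *If $p\ge1$, then $f(x)<f(\bar x)$.*

(iv) *If every $z\notin M$ with $\|z-\bar x\|\le\delta$ has a violated index of norm at most $R$, then $H(\|y_j\|)\le H(R)+2$.*

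*In particular, every local minimizer of (1) is $\omega$-stationary.*

*Proof. Step 1: finitely many penalized constraints suffice.* The set

$$S:=\{z\mid\|z-\bar x\|\le\delta,\ f(z)\le f(\bar x)-\varepsilon\delta\}$$

is compact, possibly empty, and disjoint from $M$ by (9). For each $z\in S$ choose a violated index $y_z$, with $\|y_z\|\le R$ whenever this is possible. Put

$$c_z:=\tfrac12e^{-\delta}g(z,y_z)>0,\qquad A_z:=H(\max\{R,\|y_z\|\})+\delta>\delta .$$

The compact sets

$$D_{z,\rho}:=\{(x,y)\mid\|x-\bar x\|\le\delta,\ H(\|y\|)\le A_z+1,\ g(x,y)-\rho\|v^+(x,y)\|^2\ge c_z\}$$

decrease as $\rho$ increases, and their intersection over $\rho$ lies in $W$. Because $\bar x\in M$, the open set $\mathcal O':=\{(x,y)\in\mathcal O\mid x\ne\bar x\}$ contains $W$. Hence $D_{z,\rho_z}\subset\mathcal O'$ for some $\rho_z\ge1/\varepsilon$. Let $\Theta_z$ and $V_z$ be given by (7) with the parameters $\rho_z$ and $A_z$.

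For $0\le t\le\delta$ and $\|x-\bar x\|\le\delta$ we have

$$\Theta_z(t,x,y)\ge c_z\ \Longrightarrow\ g(x,y)>\rho_ze^t\|v^+(x,y)\|^2\ \text{ and }\ (x,y)\in\mathcal O'.\tag{11}$$

The first conclusion holds because $\chi\ge0$. It gives $g(x,y)\ge e^{-t}g(x,y)$. As the $\chi$-term is finite, it follows that $(x,y)\in D_{z,\rho_z}\subset\mathcal O'$.

Since $\mathcal O'$ has no point with $x=\bar x$, (11) gives $V_z(0,\bar x)<c_z$. On the other hand,

$$V_z(\delta,z)\ge\Theta_z(\delta,z,y_z)=2c_z>c_z .$$

Each $V_z$ is continuous and $S$ is compact. So there is a finite set $Z\subset S$ with

$$S\subset\bigcup_{z\in Z}\{x\mid V_z(\delta,x)>c_z\}.\tag{12}$$

*Step 2: an auxiliary finite program.* Consider

$$\begin{aligned}\max_{(t,x)}\quad&t\\ \text{s.t.}\quad&\|x-\bar x\|\le t\le\delta,\qquad f(x)+\varepsilon t\le f(\bar x),\\ &V_z(t,x)\le c_z\quad(z\in Z).\end{aligned}\tag{13}$$

Its feasible set is compact and contains $(0,\bar x)$. Let $(t,x)$ be a solution. If $t=\delta$, then $x\in S$, which contradicts (12). Thus $t<\delta$.

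Apply Proposition 3(iii) to the minimization of $-t$. We obtain $\mu,\nu,\lambda_0,\kappa_z\ge0$, not all zero, with $\kappa_z=0$ unless $V_z(t,x)=c_z$. We also obtain $\xi\in\partial f(x)$ and a vector $b$ with $\|b\|\le1$ such that

$$0\in\mu(-1,0)+\nu(-1,b)+\lambda_0(\varepsilon,\xi)+\sum_{z\in Z}\kappa_z\partial V_z(t,x).$$

By Lemma 5, the element of the last sum can be written as $\sum_{j=1}^p\lambda_j(-\pi_j,u_j)$, where

$$\lambda_j>0,\qquad\sum_j\lambda_j=e^{-t}\sum_z\kappa_z,\qquad\pi_j:=g(x,y_j)+\omega(\|y_j\|)\|w_j\|.$$

Here $y_j$ maximizes $\Theta_z(t,x,\cdot)$ for some $z=z(j)$ with $V_z(t,x)=c_z$. Moreover, $(u_j,w_j)\in DL(x,y_j,1,\beta_j)$ with $\rho_j:=e^t\rho_{z(j)}$ and $\beta_j=2\rho_jv^+(x,y_j)$. By (11), $\pi_j>0$. The two components of the multiplier rule read

$$\varepsilon\lambda_0=\mu+\nu+\sum_j\lambda_j\pi_j,\qquad\lambda_0\xi+\sum_j\lambda_ju_j=-\nu b.\tag{14}$$

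If $\lambda_0=0$, the first equation forces all multipliers to vanish. We may therefore take $\lambda_0=1$, and then

$$\Big\|\xi+\sum_j\lambda_ju_j\Big\|+\sum_j\lambda_j\pi_j\le\nu+\sum_j\lambda_j\pi_j\le\varepsilon .$$

This is (10).

*Step 3: properties (i)–(iv).* Property (i) follows from (11), because $\sum_i\beta_{ji}|v_i(x,y_j)|=2\rho_j\|v^+(x,y_j)\|^2$.

The $\chi$-term of $\Theta_z$ is nondecreasing in $\|y\|$, and it vanishes for $\|y\|\le R$ since $H(R)+t\le A_z$. On the ball in (ii) it is thus no larger than at $y_j$. This proves the first assertion of (ii). The second is contained in Lemma 5.

If $p\ge1$, then $x\ne\bar x$ by (11). Hence $t>0$ and $f(x)\le f(\bar x)-\varepsilon t<f(\bar x)$, which is (iii). In the situation of (iv), every $A_z$ equals $H(R)+\delta$, and $H(\|y_j\|)\le A_{z(j)}+1$.

*Step 4: at most $n$ indices.* If $p>n$, choose $\sigma\ne0$ with $\sum_j\sigma_ju_j=0$. After a change of sign we have $\sum_j\sigma_j\pi_j\ge0$, so some $\sigma_j$ is positive. Replace each $\lambda_j$ by $\lambda_j-\tau\sigma_j$, where $\tau=\min\{\lambda_j/\sigma_j\mid\sigma_j>0\}$. This preserves $\sum_j\lambda_ju_j$, does not increase $\sum_j\lambda_j\pi_j$, and removes at least one index. Repeat until $p\le n$.

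Finally, let $\bar x$ be a local minimizer and take $\varepsilon=\delta=1/k$ for large $k$. By (10) and (i), the sum in (5) is at most $3/k$. Along a subsequence, $\xi^k$ converges to some $\xi\in\partial f(\bar x)$. Then $-\xi\in K_\omega(\bar x)$. □

We now pass to exact conditions at $\bar x$.

**Theorem 7** (Fritz John rule without compactness). *Let $f$, $g$, and $v$ be locally Lipschitz, let $\bar x$ be a local minimizer of (1), and let $\omega$ be an Osgood weight. Then there are integers $0\le q\le p\le n$, a number $\lambda_0\ge0$, and vectors $u_1,\dots,u_p$ such that*

$$0\in\lambda_0\partial f(\bar x)+\sum_{j=1}^pu_j\tag{15}$$

*and the following hold.*

(i) *For $j\le q$ there are an active index $y_j$ at $\bar x$ and multipliers $\alpha_j\ge0$, $\beta_j\in\mathbb R^l_+$ with $(u_j,0)\in DL(\bar x,y_j,\alpha_j,\beta_j)$ and $\langle\beta_j,v(\bar x,y_j)\rangle=0$.*

(ii) *For $j>q$ one has $u_j\in K^\infty_\omega(\bar x)$.*

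(iii) *$\lambda_0+\sum_{j\le q}(\alpha_j+\|\beta_j\|_1)+\sum_{j>q}\|u_j\|=1$.*

*If (1) has bounded violations at $\bar x$, or if $K_\omega^\infty(\bar x)=\{0\}$, one can take $q=p$.*

*Proof.* Apply Theorem 6 with $\varepsilon=\delta=1/k$, $\mathcal O=\{\|v^+\|<1/k\}$, and a fixed $R$. If violations are bounded, take $R$ from Definition 1. After passing to a subsequence and relabeling, $p$ is constant, $\xi^k\to\xi\in\partial f(\bar x)$, $y_j^k\to y_j$ for $j\le q$, and $\|y_j^k\|\to\infty$ for $j>q$. Put

$$\Lambda_k:=1+\sum_{j\le q}\lambda_j^k\big(1+\|\beta_j^k\|_1\big)+\sum_{j>q}\lambda_j^k\|u_j^k\|.\tag{16}$$

Subdifferentials are locally bounded, so along a further subsequence the limits

$$\lambda_0=\lim\frac1{\Lambda_k},\qquad u_j=\lim\frac{\lambda_j^ku_j^k}{\Lambda_k}\ \ (j\le p),\qquad(\alpha_j,\beta_j)=\lim\frac{\lambda_j^k(1,\beta_j^k)}{\Lambda_k}\ \ (j\le q)$$

exist. They satisfy (iii). Dividing (10) by $\Lambda_k\ge1$ gives (15) and, together with Theorem 6(i), also (ii).

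Let $j\le q$. From $g(x^k,y_j^k)>0$ and $v^+(x^k,y_j^k)\to0$ we get $y_j\in Y(\bar x)$ and $g(\bar x,y_j)\ge0$. Since $\bar x\in M$, the index $y_j$ is active. If $v_i(\bar x,y_j)<0$, then $\beta_{ji}^k=0$ for large $k$. The numbers $\omega(\|y_j^k\|)$ stay away from zero, so $\lambda_j^kw_j^k\to0$. Now (i) follows from Proposition 3(i).

If violations are bounded, Theorem 6(iv) bounds all $y_j^k$, and so $q=p$. If $K_\omega^\infty(\bar x)=\{0\}$, the terms with $j>q$ vanish and can be dropped. □

For $C^1$ data and $q=p$, Theorem 7 is the rule (2). The next form does not depend on the functions chosen to describe $Y$.

**Corollary 8.** *In the setting of Theorem 7, assume that (1) has bounded violations at $\bar x$. Then there are $p\le n$ active indices $y_j$, numbers $\lambda_0,\alpha_j\ge0$, and vectors $u_j$ satisfying (15) and*

$$(u_j,0)\in\alpha_j\partial^+g(\bar x,y_j)-N_{\operatorname{gph}Y}(\bar x,y_j),\qquad\lambda_0+\sum_j(\alpha_j+\|u_j\|)>0.\tag{17}$$

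*If $Y$ is Lipschitz-like at $(\bar x,y)$ for every active index $y$, then $\lambda_0+\sum_j\alpha_j>0$. If (6) also holds at these points, then (3) holds with $k\le n$.*

*Proof.* If $\operatorname{gph}Y=\emptyset$, then $M=\mathbb R^n$ and $0\in\partial f(\bar x)$. Otherwise, run the preceding proof with the single constraint $v=\operatorname{dist}(\cdot,\operatorname{gph}Y)$, which describes the same mapping $Y$.

If $\beta_j>0$, then $(x^k,y_j^k)\notin\operatorname{gph}Y$ for large $k$. By Proposition 3(iv), we then have $(u_j,0)\in\alpha_j\partial^+g(\bar x,y_j)-\beta_je_j$ for a unit vector $e_j\in N_{\operatorname{gph}Y}(\bar x,y_j)$. So $\alpha_j=0$ and $u_j=0$ together force $\beta_j=0$, and (17) follows.

In the Lipschitz-like case, $\alpha_j=0$ implies $u_j=0$ by Proposition 3(v), and such terms can be dropped. To obtain (3), factor $\alpha_j$ out of each remaining term, apply Proposition 3(vi), and rescale. □

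*Remark 9.* The proof of [5, Theorem 8] gives the normalization shown in (3). It invokes Propositions 6 and 7 of [5], which require the qualification (6) and the upper semicontinuity of $\phi$, although the theorem does not list these hypotheses. Some qualification is needed: (3) fails at $\bar x=0$ for $f=-x$, $g=y$, and $v=\min\{(y-x)^2,1\}$.

With these hypotheses restored, that theorem is a special case of Corollary 8. Indeed, the Lipschitz-like property at a point of $Y_0(\bar x)$ makes $\phi$ lower semicontinuous, and hence continuous, at $\bar x$. Then $\phi$-inner semicompactness is ordinary inner semicompactness, so violations are bounded.

For polynomial constraints, the terms at infinity can be written down. Let $d_0$ and $d_i$ be the degrees of $g$ and $v_i$ with respect to $y$, the zero polynomial having degree $0$. Let $g^\infty$ and $v_i^\infty$ be the parts that are homogeneous in $y$ of these degrees, and put $L^\infty:=\alpha g^\infty-\langle\beta,v^\infty\rangle$.

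**Corollary 10.** *Let $g$ and $v$ be polynomial, let $f$ be locally Lipschitz, and let $\bar x$ be a local minimizer of (1). Then there are $0\le q\le p\le n$, points $y_j$, and nonnegative multipliers $\lambda_0,\alpha_j,\beta_j$, not all zero, such that*

$$0\in\lambda_0\partial f(\bar x)+\sum_{j\le q}\nabla_xL(\bar x,y_j,\alpha_j,\beta_j)+\sum_{q<j\le p}\nabla_xL^\infty(\bar x,y_j,\alpha_j,\beta_j).\tag{18}$$

*Moreover, with all functions evaluated at $(\bar x,y_j,\alpha_j,\beta_j)$,*

$$\begin{aligned}&j\le q:&&g=0,\quad v\le0,\quad\langle\beta_j,v\rangle=0,\quad\nabla_yL=0;\\ &j>q:&&\|y_j\|=1,\quad g^\infty\ge0,\quad v^\infty\le0,\quad\alpha_jg^\infty=\langle\beta_j,v^\infty\rangle=0,\quad\nabla_yL^\infty=0.\end{aligned}$$

*Proof.* Follow the proof of Theorem 7 with $\omega(r)=1+r$. For $j>q$, write $s=\|y_j^k\|$ and assume that $y_j^k/s\to y_j$. Set

$$a_j^k:=\lambda_j^ks^{d_0},\qquad b_{ji}^k:=\lambda_j^k\beta_{ji}^ks^{d_i}.$$

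In (16), replace $\lambda_j^k\|u_j^k\|$ by $a_j^k+\|b_j^k\|_1$. Along a subsequence, $(a_j^k,b_j^k)/\Lambda_k\to(\alpha_j,\beta_j)$, and all the limiting multipliers add up to one. The terms with $j\le q$ are treated as before.

Let $j>q$. At $(x^k,y_j^k)$, the quantities $s^{-d_0}g$, $s^{-d_0}\nabla_xg$, and $s^{1-d_0}\nabla_yg$ converge to $g^\infty$, $\nabla_xg^\infty$, and $\nabla_yg^\infty$ at $(\bar x,y_j)$. The same holds for $v_i$ with $d_i$. Hence $g^\infty\ge0$, $v^\infty\le0$, and

$$\frac{\lambda_j^k}{\Lambda_k}\Big(u_j^k,\ sw_j^k,\ g,\ \langle\beta_j^k,v\rangle\Big)\longrightarrow\Big(\nabla_xL^\infty,\ \nabla_yL^\infty,\ \alpha_jg^\infty,\ \langle\beta_j,v^\infty\rangle\Big).$$

By (10) and Theorem 6(i), the last three limits are zero and (18) holds. □

In problem (4) we have $g^\infty=xy^2$ and $v^\infty=-y$. The rule (18) holds with $q=0$, $p=1$, $y_1=1$, $\lambda_0=\alpha_1=1$, and $\beta_1=0$.

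Theorem 6 also says more than the Fritz John rule when the index sets are compact.

*Example 11.* Let $n=2$, $m=1$, $g=y-x_2$, and $v=(y^2-x_1,\ x_1-y^2)$. Then

$$M=\{x\mid x_1<0\}\cup\{x\mid x_1\ge0,\ x_2\ge\sqrt{x_1}\}.$$

At $\bar x=0$, condition (2) holds for every $C^1$ function $f$, with $\lambda_0=\alpha_1=0$ and $\beta_1=(1,1)$. Theorem 8 of [5] does not apply, because $Y$ is not Lipschitz-like.

Suppose that $0$ is a local minimizer. Apply Theorem 6 with small $\delta=\varepsilon$, $R=2$, and $\mathcal O=\{|y^2-x_1|<\varepsilon\}$. Then $y_j^2<2\varepsilon$. Property (ii) gives $w_j=0$ and, by comparison of $y_j$ with $-y_j$, also $y_j\ge0$. With $b_j=\beta_{j1}-\beta_{j2}$ we have $u_j=(b_j,-1)$ and $w_j=1-2b_jy_j$. Thus each $u_j$ lies in the convex cone $\{\zeta\mid|\zeta_2|\le2\sqrt{2\varepsilon}\,\zeta_1\}$. Letting $\varepsilon\to0$ in (10), we obtain

$$\nabla f(0)=(-c,0)\quad\text{for some } c\ge0 .$$

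No stronger restriction on $\nabla f(0)$ is possible, since $0$ minimizes $c(x_2^2-x_1)$ over $M$.

A larger weight gives a stronger condition. Our last result shows how large the weight may be, and how large it must be to guarantee finitely many stationary values.

**Theorem 12** (sharp thresholds for the weight). *Let $\omega$ be a weight.*

(a) *Every local minimizer of every problem (1) with locally Lipschitz data is $\omega$-stationary if and only if $\int_0^\infty dr/\omega(r)=\infty$. The same equivalence holds for the conclusion of Theorem 7.*

(b) *The objective takes only finitely many values on the $\omega$-stationary points, for every problem (1) with locally Lipschitz semialgebraic data, if and only if $\liminf_{r\to\infty}\omega(r)/r>0$.*

*Proof.* (a) Sufficiency is contained in Theorems 6 and 7. Suppose that the integral converges. Take $n=m=l=1$ and the $C^1$ data

$$f(x)=-x,\qquad g(x,y)=x-\int_y^\infty\frac{ds}{\omega(|s|)},\qquad v\equiv-1.$$

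Then $M=(-\infty,0]$, and the minimizer $0$ has no active index. The only element of $DL(x,y,1,\beta)$ is $(u,w)=(1,1/\omega(|y|))$, so $E\ge|u|$. Hence $K_\omega^\infty(0)\subset K_\omega(0)=\{0\}$. As $f'(0)\ne0$, both conclusions fail.

(b) *Necessity.* Suppose that $r_k\to\infty$ and $\omega(r_k)/r_k\to0$. Take $n=l=1$, $m=2$, $f(x)=x$, and $g=v=y_2-xy_1$. Then $M=\mathbb R$. Given $x$, put

$$t_k=r_k/\sqrt{1+x^2},\qquad x^k=x,\qquad y^k=t_k(1,x),\qquad\beta^k=0,\qquad\lambda^k=1/t_k .$$

Then $\lambda^ku^k=-1$ and $\lambda^kE=(1+x^2)\,\omega(r_k)/r_k\to0$. So every $x\in\mathbb R$ is $\omega$-stationary.

*Sufficiency.* Now $\omega(r)\ge c(1+r)$ for some $c>0$, so it suffices to treat $\omega(r)=1+r$. The graphs of the subdifferentials and of $K_\omega$ are semialgebraic, and therefore so is the set of stationary values. Suppose that this set is infinite. Then it contains an open interval $I$.

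By semialgebraic choice, there are semialgebraic maps $\gamma$ and $\xi$ on $I$ with

$$f(\gamma(a))=a,\qquad\xi(a)\in\partial f(\gamma(a)),\qquad-\xi(a)\in K_\omega(\gamma(a)).$$

A second choice gives semialgebraic maps $x,y_j,\lambda_j,\beta_j,u_j,w_j$ of $(a,s)\in I\times(0,1)$, for $j=1,\dots,n$. They satisfy $\lambda_j\ge0$, $\beta_j\ge0$, $(u_j,w_j)\in DL(x,y_j,1,\beta_j)$, and

$$\|x-\gamma\|+\Big\|\xi+\sum_j\lambda_ju_j\Big\|+\sum_j\lambda_jE(x,y_j,\beta_j,w_j)\le s.\tag{19}$$

Let a prime denote $\partial/\partial a$. Shrink $I$ so that $\gamma$ is $C^1$ and $\gamma'$ and $\xi$ are bounded. Apply Proposition 4(ii) successively to the components of $x-\gamma$ and of $y_j$, and to $g(x,y_j)$ and $v_i(x,y_j)$. On a smaller rectangle $J\times(0,s_0)$, each of these finitely many functions $\varphi$ is $C^1$ and satisfies $|\varphi'|\le C|\varphi|$. In particular, $\|x'-\gamma'\|\le Cs$ and $\|y_j'\|\le C\|y_j\|$.

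Fix $s\in(0,s_0)$. By Propositions 3(i) and 4(i), for almost every $a\in J$ we have $\langle\xi,\gamma'\rangle=1$ and

$$\langle u_j,x'\rangle=[g(x,y_j)]'-\sum_i\beta_{ji}[v_i(x,y_j)]'-\langle w_j,y_j'\rangle .$$

The linear weight absorbs the last term, so $|\langle u_j,x'\rangle|\le C\,E(x,y_j,\beta_j,w_j)$. For such $a$, (19) yields

$$\begin{aligned}1&=\langle\xi,\gamma'-x'\rangle+\Big\langle\xi+\sum_j\lambda_ju_j,\ x'\Big\rangle-\sum_j\lambda_j\langle u_j,x'\rangle\\ &\le Cs\|\xi\|+s\big(\|\gamma'\|+Cs\big)+Cs .\end{aligned}$$

This is impossible when $s$ is small. □
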